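\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\cI}{\mathcal I}

\title{Sharp Global Complexity of the Preconditioned Difference of Convex Algorithm for Truncated Quadratic Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the preconditioned difference of convex algorithm with extrapolation for isotropic and anisotropic truncated quadratic regularization. Deng and Sun proved that it converges at a local linear rate with unspecified constants. We give a global estimate. Every change of the edge set of the iterates costs a fixed amount of energy, independent of the data and of the image size. For denoising an $m\times n$ image, it follows that all but $O(mn\log(1/\varepsilon))$ iterates are $\varepsilon$-stationary, and an example attains this order. The edge set is identified in finitely many steps without any nondegeneracy condition, and the error then decays at an explicit rate. Under Gaussian noise the identification time is polynomial with high probability, and the limit is a strict local minimizer. With a simple safeguard, $O(mn+\log(1/\varepsilon))$ iterations suffice to come within $\varepsilon$ of a local minimizer for all data.
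\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is concerned with the number of iterations that the difference of convex algorithm (DCA) spends on the two imaging models
\begin{align}
\min_{x\in X}F(x)&=f(x)+\frac\mu2\sum_{p\in\Omega}\min\Big(|(\nabla x)_p|^2,\frac\lambda\mu\Big),\tag{ITQ}\label{itq}\\
\min_{x\in X}F(x)&=f(x)+\frac\mu2\sum_{p\in\Omega}\sum_{l=1}^2\min\Big(|(\nabla_lx)_p|^2,\frac\lambda\mu\Big).\tag{ATQ}\label{atq}
\end{align}
Here $\lambda,\mu>0$, $\Omega=\{1,\dots,m\}\times\{1,\dots,n\}$ with $mn\ge2$, and $X=\mathbb R^\Omega$. The data term is $f(x)=\|Ax-b\|^2/2$, with a linear map $A:X\to\mathbb R^{m_0}$. The operator $\nabla=(\nabla_1,\nabla_2)$ consists of the forward differences $x_{i+1,j}-x_{i,j}$ and $x_{i,j+1}-x_{i,j}$, set to zero for $i=m$ and $j=n$ respectively, and $\Delta=-\nabla^*\nabla$. These isotropic and anisotropic truncated quadratic models are the weak membrane energies of Blake and Zisserman \cite{BZ}, and they are discrete counterparts of the Mumford--Shah functional \cite{MS}. Global minimization with truncated quadratic penalties is NP-hard for general $A$ \cite{AW}, so one looks for stationary points and local minimizers.

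Deng and Sun \cite{DS} combined the extrapolated proximal DCA of Wen, Chen and Pong \cite{WCP} with the preconditioners of Bredies and Sun \cite{BS}. Their main result assumes that $F$ is level-bounded and that the extrapolation parameters satisfy $\sup_t\beta_t<1$. It states that the iterates converge to a stationary point $\bar x$ and that
\begin{equation}\label{eq:old}
\|x^t-\bar x\|\le c\,\eta^t\quad(t>t_0)\qquad\text{for some }c>0,\ t_0>0,\ \eta\in(0,1).
\end{equation}
The proof uses the Kurdyka--\L ojasiewicz (KL) exponent of a minimum of quadratic functions \cite{LP}, and it gives no bound on $t_0$. The KL analysis of Liu, Pong and Takeda \cite{LPT} is asymptotic in the same way. So are the linear rates obtained from error bounds in \cite{DT,TL} for the variants of DCA that seek directional stationary points \cite{PRA,LZS}. The general nonasymptotic estimate for DCA is $O(\varepsilon^{-2})$ iterations for a residual $\varepsilon$, and its exponent cannot be lowered \cite{AKZ,GT}. A global linear rate holds under a Polyak--\L ojasiewicz inequality \cite{AKZ}, but that inequality fails as soon as there is a nonglobal local minimizer.

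Our approach is to count the changes of the edge set, that is, of the set of truncated terms. This idea comes from hard thresholding \cite{BD}. Fornasier and Ward \cite{FW} used it for a thresholding method for the one-dimensional truncated quadratic model. Lu \cite{Lu} obtained complexity bounds for $\ell_0$ regularization by estimating the number of support changes and the time between them, and we follow this scheme. Nikolova \cite{Ni} showed that the differences of a global minimizer avoid an interval around the threshold. In the thresholding methods the penalty is separable and the thresholding map has a gap, so that a change in a single coordinate forces a long step. Neither property is available here. The differences of a DCA iterate can be arbitrarily close to the threshold. They are also linearly dependent on a two-dimensional grid, so the effects of simultaneous crossings might cancel. The main new ingredient is that such cancellation is impossible, uniformly in the grid (Lemma \ref{lem:rigid} and Proposition \ref{prop:jump}).

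Our contributions are as follows. First, for the unmodified algorithm we bound the number of changes of the edge set, and we bound the number of iterates with residual above $\varepsilon$ (Theorem \ref{thm:main}). For denoising the latter bound is $O(mn\log(1/\varepsilon))$, and Theorem \ref{thm:lower} shows that this order is attained. To our knowledge, no bound polynomial in both $mn$ and $\log(1/\varepsilon)$ was known for DCA on either model, even with exact linear solves. Second, the same theorem gives \eqref{eq:old} with an explicit rate, which for denoising does not depend on the data or the image size. It needs neither level-boundedness nor $\sup_t\beta_t<1$, and it shows that the limit is a local minimizer for all but countably many $\lambda$. Third, although no bound on $t_0$ holds uniformly in the data, we prove a polynomial bound with high probability when $A$ is injective and the data contain Gaussian noise (Theorem \ref{thm:noise}). Fourth, a safeguard that changes one label at a time gives a deterministic bound on $t_0$, and a local minimizer, for all data (Theorem \ref{thm:safe}).

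Section \ref{sec:theory} contains the analysis of the edge set, the convergence theorems and the estimates for the preconditioners. Section \ref{sec:imaging} specializes the results to denoising and deblurring and proves the lower bound. Section \ref{sec:conclusion} discusses what remains open.

\section{Preconditioned DCA$_e$: complexity and preconditioners}\label{sec:theory}

\subsection{Preliminaries and analysis of the edge set}

Unsubscripted norms of vectors are Euclidean, and $\|v\|_H^2=\langle v,Hv\rangle$ for positive semidefinite $H$. The gradient of a smooth function is denoted by a prime. We write $\partial F$ for the limiting subdifferential and $\log_+=\max(\log,0)$.

To treat both models together, put $\cI=\Omega$ and $K_px=(\nabla x)_p$ for \eqref{itq}, and put $\cI=\Omega\times\{1,2\}$ and $K_{(p,l)}x=(\nabla_lx)_p$ for \eqref{atq}. With $r=\sqrt{\lambda/\mu}$ we have $F=f+P_1-P_2$, where
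\[
P_1(x)=\frac\mu2\sum_{e\in\cI}(|K_ex|^2+r^2),\qquad P_2(x)=\frac\mu2\sum_{e\in\cI}\max(|K_ex|^2,r^2).
\]
The \emph{edge set} of $x$ is $S(x)=\{e\in\cI:|K_ex|\ge r\}$. We say that $x$ has a \emph{tie} if $|K_ex|=r$ for some $e$.

\begin{algo}[preDCA$_e$, \cite{DS}]\label{alg:main}
Fix a symmetric positive definite $M\ge A^*A$, parameters $\beta_t\in[0,1]$ and $x^{-1}=x^0\in X$. For $t=0,1,\dots$, let $S_t=S(x^t)$ and
\begin{equation}\label{eq:step}
\begin{aligned}
\xi^t&=\mu\sum_{e\in S_t}K_e^*K_ex^t,\qquad y^t=x^t+\beta_t(x^t-x^{t-1}),\\
x^{t+1}&=\argmin_x\Big\{\langle f'(y^t)-\xi^t,x\rangle+\frac12\|x-y^t\|_M^2+P_1(x)\Big\}.
\end{aligned}
\end{equation}
\end{algo}

The subgradient $\xi^t\in\partial P_2(x^t)$ is the one fixed in \cite[Section 2.3]{DS}; other choices are discussed in Remark \ref{rem:select}. The condition $M\ge A^*A$ is weaker than the condition $M\ge\|A\|^2I$ of \cite{DS}. It also covers the variant in which $f$ is not linearized, since that amounts to adding $A^*A$ to the metric.

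For $S\subseteq\cI$, define a convex quadratic function and its Hessian by
\[
F_S(x)=f(x)+\frac\mu2\sum_{e\notin S}|K_ex|^2+\frac\lambda2|S|,\qquad Q_S=A^*A+\mu\sum_{e\notin S}K_e^*K_e .
\]
Set $Q=Q_\emptyset=A^*A-\mu\Delta$ and $N=M-A^*A\ge0$. The preconditioner is $M_p=M-\mu\Delta=N+Q$. Let $\sigma$ be the smallest positive number that is an eigenvalue of some $Q_S$, and put
\[
\Lambda=\|M_p\|,\qquad\kappa=\frac\Lambda\sigma,\qquad\rho=1-\frac1{2\kappa},\qquad\eta=1-\frac1{4\kappa}.
\]
Then $\Lambda\ge\mu$, $\kappa\ge1$ and $\rho\le\eta^2$. If $A$ is injective, $\sigma$ is the smallest eigenvalue of $A^*A$.

\begin{lemma}\label{lem:pieces}
We have $F(x)=\min_SF_S(x)=F_{S(x)}(x)$ and $F_{S(x)}'(x)\in\partial F(x)$. If $x$ has no tie, then $S(\cdot)$ is constant near $x$. Each $F_S$ attains its minimum $F_S^*$, and
\begin{equation}\label{eq:PL}
F_S(x)-F_S^*\le\frac1{2\sigma}\|F_S'(x)\|^2 .
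\end{equation}
\end{lemma}

\begin{proof}
The formula for $F$ and the statement about ties follow from the definitions. For small $h>0$, the point $(1+h)x$ has edge set $S(x)$ and no tie. Hence $F=F_{S(x)}$ near that point, and letting $h\downarrow0$ gives the inclusion. Up to a constant, $F_S$ is a linear least squares function, so it has a minimizer. Expanding about this minimizer and diagonalizing $Q_S$ gives \eqref{eq:PL}.
\end{proof}

In particular $F_*=\min F$ exists. We now show that the gradient jumps whenever the edge set changes. The isotropic model requires the following property of the grid.

\begin{lemma}\label{lem:rigid}
There is an absolute constant $\delta_0\in(0,1/2]$ with the following property, for all $m,n$. Let $x\in X$, and let $\chi:\Omega\to\{-1,0,1\}$ be not identically zero. If $\big||(\nabla x)_p|-1\big|\le\delta_0$ whenever $\chi_p\ne0$, then $\|\nabla^*(\chi\nabla x)\|_\infty>\delta_0$.
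\end{lemma}

\begin{proof}
Suppose not, and take a sequence of counterexamples, on arbitrary grids, with $\delta_0\to0$. In each of them extend $\chi$ and $z=\chi\nabla x=(z^1,z^2)$ by zero to $\mathbb Z^2$. The divergence
\[
z^1_{i,j}+z^2_{i,j}-z^1_{i-1,j}-z^2_{i,j-1}
\]
equals $-\nabla^*z$ on $\Omega$. It vanishes outside $\Omega$, because $z^1_{m,j}=z^2_{i,n}=0$. Translate the coordinates so that the lexicographically first point of the support of $\chi$ is $(0,0)$. Then $z_{i,j}=0$ for $i<0$, and $z_{0,j}=0$ for $j<0$.

Pass to a subsequence along which $\chi$ is fixed and $z$ converges at the five points $(0,0)$, $(0,1)$, $(0,2)$, $(1,0)$, $(1,1)$. Denote the limits of $z_{0,j}$ and $z_{1,j}$ by $(a_j,c_j)$ and $(\hat a_j,\hat c_j)$. Each limit is a unit vector if $\chi\ne0$ at that point, and is zero otherwise. The divergence at $(0,0)$, $(0,1)$, $(0,2)$ and $(1,1)$ gives
\begin{equation}\label{eq:div}
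a_0+c_0=0,\qquad a_1+c_1=c_0,\qquad a_2+c_2=c_1,\qquad\hat a_1+\hat c_1=a_1+\hat c_0 .
\end{equation}
We use repeatedly that a unit vector $(a,c)$ satisfies $(c-a)^2=2-(a+c)^2$. Replacing $\chi$ by $-\chi$ if necessary, we have $c_0=-a_0=1/\sqrt2$. Thus $(a_1,c_1)$ is nonzero, hence a unit vector, and
\[
\{a_1,c_1\}=\Big\{\frac{\sqrt2+\sqrt6}4,\frac{\sqrt2-\sqrt6}4\Big\}.
\]
Since $c_1\ne0$, the vector $(a_2,c_2)$ is also a unit vector, and
\[
2a_2=c_1\pm h,\qquad h=\sqrt{2-c_1^2},\qquad4h^2\in\{6-\sqrt3,\ 6+\sqrt3\}.
\]
The number $h$ does not belong to the field $\mathbb F=\mathbb Q(\sqrt2,\sqrt3)$. Indeed, suppose $2h=u+v\sqrt2$ with $u,v\in\mathbb Q(\sqrt3)$. Squaring gives $uv=0$, so $4h^2$ equals $u^2$ or $2v^2$. In both cases its norm from $\mathbb Q(\sqrt3)$ to $\mathbb Q$ is the square of a rational number. But this norm is $33$.

Next we use that $\nabla x$ is a gradient. The points $(0,0)$, $(0,1)$, $(0,2)$ lie in the support of $\chi$. If $j\in\{0,1\}$ and $(1,j)$ lies in the support too, then $(1,j+1)$ belongs to the rectangle $\Omega$, and
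\[
(\nabla_2x)_{1,j}=(\nabla_2x)_{0,j}-(\nabla_1x)_{0,j}+(\nabla_1x)_{0,j+1}.
\]
In the limit, for some independent choice of the two signs,
\begin{equation}\label{eq:curl}
\hat c_j=\pm(c_j-a_j)\pm a_{j+1}\qquad\text{if }\chi_{1,j}\ne0 .
\end{equation}
Hence $\hat c_0=0$ or $\hat c_0=\pm\sqrt2\pm a_1$. The number $s=a_1+\hat c_0$ is therefore one of $a_1$, $\pm\sqrt2$, $2a_1\pm\sqrt2$, and so it is a nonzero element of $\mathbb F$. By \eqref{eq:div}, $(\hat a_1,\hat c_1)$ is then a unit vector, which gives
\[
(2\hat c_1-s)^2=2-s^2,\qquad|s|\le\sqrt2 .
\]
On the other hand, \eqref{eq:curl} with $j=1$ gives $2\hat c_1=\alpha\pm h$, where $\alpha=\pm\sqrt6\pm c_1\in\mathbb F$. Since $|\alpha|\ge\sqrt6-1>\sqrt2$, we have $\alpha\ne s$. It follows that
\[
\pm h=\frac{2-s^2-(\alpha-s)^2-h^2}{2(\alpha-s)}\in\mathbb F,
\]
a contradiction.
\end{proof}

From now on, $\delta=\delta_0$ for \eqref{itq} and $\delta=1/2$ for \eqref{atq}.

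\begin{proposition}\label{prop:jump}
If $S=S(x)$ and $\tilde S=S(\tilde x)$ are different, then
\[
\max\big\{\mu\|\nabla(\tilde x-x)\|,\ \|F_S'(\tilde x)-F_{\tilde S}'(\tilde x)\|\big\}\ge\delta\mu r .
\]
\end{proposition}

\begin{proof}
Put $d=\tilde x-x$ and assume $\|\nabla d\|<\delta r$. Let $\chi_e$ be $1$ on $\tilde S\setminus S$, $-1$ on $S\setminus\tilde S$, and $0$ elsewhere. Then
\begin{equation}\label{eq:jump}
F_S'(\tilde x)-F_{\tilde S}'(\tilde x)=\mu\sum_eK_e^*z_e,\qquad z_e=\chi_eK_e\tilde x .
\end{equation}
If $\chi_e\ne0$, then $r$ lies between $|K_ex|$ and $|K_e\tilde x|$, so $\big||K_e\tilde x|-r\big|<\delta r$. For \eqref{itq}, the claim now follows from Lemma \ref{lem:rigid} applied to $\tilde x/r$.

Consider \eqref{atq}, and let $\chi_e\ne0$. Since $|K_e\tilde x|>r/2>|K_ed|$, the numbers $K_ex$ and $K_e\tilde x$ have the same sign. Therefore
\[
z_eK_ed=\chi_e|K_e\tilde x|\big(|K_e\tilde x|-|K_ex|\big)>0 .
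\]
Each such $e$ joins two neighbouring pixels. Among all these pixels choose one, $p$, at which $d$ is largest. If $\chi_e\ne0$ and $e$ joins $p$ to $q$, then
\[
(K_e^*z_e)_p\,(d_p-d_q)=z_eK_ed>0 .
\]
As $d_p\ge d_q$, we get $(K_e^*z_e)_p=|z_e|>r/2$. Thus all nonzero contributions to \eqref{eq:jump} at $p$ are positive, and the entry at $p$ exceeds $\mu r/2$.
\end{proof}

\subsection{Global complexity and convergence rate}

Put $d^t=x^t-x^{t-1}$, $w^t=x^{t+1}-y^t$ and $g^t=F_{S_t}'(x^t)$. For Algorithm \ref{alg:main}, Lemma \ref{lem:pieces} gives $g^t\in\partial F(x^t)$, and we call $x^t$ \emph{$\varepsilon$-stationary} if $\|g^t\|\le\varepsilon$. Define
\[
E_t=F(x^t)+\tfrac12\|d^t\|_N^2,\qquad E_t(S)=F_S(x^t)+\tfrac12\|d^t\|_N^2,\qquad D_t=\tfrac12\|d^{t+1}\|_Q^2+\tfrac12\|w^t\|_N^2 .
\]
The energy $E_t$ is the auxiliary function of \cite{WCP,DS} with $N$ in place of $M$. The next two lemmas hold for \eqref{eq:step} with \emph{arbitrary} sets $S_t\subseteq\cI$.

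\begin{lemma}\label{lem:step}
For every $t\ge0$, with $S=S_t$,
\begin{gather}
E_{t+1}(S)\le E_t(S)-D_t,\label{eq:descent}\\
\max\{\|F_S'(x^t)\|^2,\|F_S'(x^{t+1})\|^2\}\le2\Lambda D_t,\label{eq:grad}\\
\mu\|\nabla d^{t+1}\|^2\le2D_t,\qquad\|d^{t+1}\|_{M_p}^2\le2\kappa D_t,\label{eq:length}\\
E_{t+1}(S)-F_S^*\le(2\kappa-1)D_t.\label{eq:gap}
\end{gather}
\end{lemma}

\begin{proof}
Write $d=d^{t+1}$ and $w=w^t$. The optimality condition in \eqref{eq:step} reads $Nw+Qx^{t+1}-A^*b-\xi^t=0$. Since $F_S'(x^t)=Qx^t-A^*b-\xi^t$, we obtain
\begin{equation}\label{eq:opt}
F_S'(x^t)=-Qd-Nw,\qquad F_S'(x^{t+1})=-(Q-Q_S)d-Nw .
\end{equation}
Using $Q_S\le Q$ and $d-w=\beta_td^t$, we find
\[
F_S(x^{t+1})-F_S(x^t)\le-\tfrac12\|d\|_Q^2-\langle Nw,d\rangle=-D_t-\tfrac12\|d\|_N^2+\tfrac12\beta_t^2\|d^t\|_N^2 ,
\]
which proves \eqref{eq:descent}. If $0\le H\le Q$ and $\|v\|=1$, then
\[
|\langle Hd+Nw,v\rangle|\le\|d\|_Q\|v\|_Q+\|w\|_N\|v\|_N\le\sqrt{2D_t}\,\|v\|_{M_p}\le\sqrt{2\Lambda D_t}.
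\]
Together with \eqref{eq:opt}, this gives \eqref{eq:grad}. The first inequality in \eqref{eq:length} holds because $Q\ge-\mu\Delta$.

Let $v\in\ker Q$. Then $Av=0$ and $\nabla v=0$, so $\langle F_S'(x^t),v\rangle=0$ and $Nv=M_pv$. Hence \eqref{eq:opt} gives $\langle d^{t+1},M_pv\rangle=\beta_t\langle d^t,M_pv\rangle$. Since $d^0=0$, every step is $M_p$-orthogonal to $\ker Q$. If $\Pi$ is the Euclidean projection onto $\ker Q$, it follows that
\[
\|d\|_{M_p}^2\le\|d-\Pi d\|_{M_p}^2\le\Lambda\|d-\Pi d\|^2\le\kappa\|d\|_Q^2 .
\]
This proves the rest of \eqref{eq:length}, and it also gives $\frac12\|d\|_N^2\le(\kappa-1)D_t$. By \eqref{eq:PL} and \eqref{eq:grad}, $F_S(x^{t+1})-F_S^*\le\kappa D_t$. Adding the last two inequalities yields \eqref{eq:gap}.
\end{proof}

\begin{lemma}\label{lem:run}
Suppose that $S_t=S$ for all $t$ in an interval of integers with first element $a$. For $t$ in this interval,
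\begin{equation}\label{eq:decay}
D_t\le2\kappa D_a\rho^{t-a},\qquad\text{and}\qquad E_t(S)-F_S^*\le2\kappa D_a\rho^{t-a}\quad\text{if }t>a .
\end{equation}
If the interval is infinite, then $x^t$ converges to a minimizer $\bar x$ of $F_S$, and
\[
\|x^t-\bar x\|_{M_p}\le8\kappa^2\sqrt{D_a}\,\eta^{t-a}\qquad(t\ge a).
\]
\end{lemma}

\begin{proof}
Let $G_t=E_t(S)-F_S^*\ge0$. By \eqref{eq:gap} and \eqref{eq:descent},
\[
G_{t+1}\le(2\kappa-1)D_t\le(2\kappa-1)(G_t-G_{t+1}).
\]
Thus $G_{a+1}\le2\kappa\rho D_a$, $G_{t+1}\le\rho G_t$ and $D_t\le G_t$, which gives \eqref{eq:decay}. By \eqref{eq:length}, $\|d^{t+1}\|_{M_p}\le2\kappa\sqrt{D_a}\,\eta^{t-a}$. Summing this geometric series proves the convergence and the error bound. Finally, \eqref{eq:grad} gives $F_S'(\bar x)=0$.
\end{proof}

We can now state the main result. Put
\begin{equation}\label{eq:theta}
\theta=\frac{\delta^2\lambda\mu}{8\Lambda}\le\frac\lambda{32},\qquad B=\frac{F(x^0)-F_*}\theta .
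\end{equation}
Call step $t$ \emph{long} if $D_t\ge\theta$, and \emph{short} otherwise. Let $t_0$ be the least index from which all steps are short.

\begin{theorem}\label{thm:main}
Let $\{x^t\}$ be generated by Algorithm \ref{alg:main} for \eqref{itq} or \eqref{atq}, with arbitrary $A$, $b$ and $x^0$.
\begin{itemize}
\item[(i)] There are at most $2B$ indices $t$ with $S_{t+1}\ne S_t$.
\item[(ii)] For every $\varepsilon>0$,
\[
\#\{t\ge0:\|g^t\|>\varepsilon\}\le2(B+1)\Big(1+\kappa\log_+\frac{\kappa\lambda\mu}{\varepsilon^2}\Big).
\]
\item[(iii)] The index $t_0$ is finite, and $S_t=S_{t_0}$ for $t\ge t_0$. The iterates converge to a point $\bar x$ with $0\in\partial F(\bar x)$, and
\begin{equation}\label{eq:rate}
\|x^t-\bar x\|_{M_p}\le\kappa^2\sqrt{2\lambda}\,\Big(1-\frac1{4\kappa}\Big)^{t-t_0}\qquad(t\ge t_0).
\end{equation}
\item[(iv)] For fixed $A,b,\mu,M,\{\beta_t\}$ and $x^0$, the limit is a local minimizer of $F$ for all but countably many $\lambda$. If $A$ is injective, it is a strict local minimizer for all $\lambda$ outside a finite set that depends only on $A,b,\mu$.
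\end{itemize}
\end{theorem}

\begin{proof}
Since $E_t=E_t(S_t)$ and $E_{t+1}\le E_{t+1}(S_t)$, inequality \eqref{eq:descent} gives $E_{t+1}\le E_t-D_t$. Hence $\sum_tD_t\le F(x^0)-F_*$, and there are at most $B$ long steps.

Suppose that steps $t$ and $t+1$ are both short. Note that $\sqrt{2\Lambda\theta}=\delta\mu r/2$. By \eqref{eq:length}, \eqref{eq:grad} and $\mu\le\Lambda$,
\begin{gather*}
\mu\|\nabla d^{t+1}\|\le\sqrt{2\Lambda D_t}<\delta\mu r,\\
\|F_{S_t}'(x^{t+1})-F_{S_{t+1}}'(x^{t+1})\|\le\sqrt{2\Lambda D_t}+\sqrt{2\Lambda D_{t+1}}<\delta\mu r .
\end{gather*}
Proposition \ref{prop:jump} then forces $S_{t+1}=S_t$. This proves (i).

Call a maximal interval of short steps a \emph{run}. There are at most $B+1$ runs, and $S_t$ is constant on each of them. On a run that starts at $a$, \eqref{eq:grad} and \eqref{eq:decay} give
\[
\|g^t\|^2\le4\kappa\Lambda\theta\rho^{t-a}\le\kappa\lambda\mu\exp\Big(-\frac{t-a}{2\kappa}\Big).
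\]
So a run contains at most $1+2\kappa\log_+(\kappa\lambda\mu/\varepsilon^2)$ indices with $\|g^t\|>\varepsilon$. Summing over the runs and adding the long steps proves (ii).

The last run is infinite and starts at $t_0$. Lemma \ref{lem:run} and $D_{t_0}<\lambda/32$ give \eqref{eq:rate}, and show that $\bar x$ minimizes $F_{S_{t_0}}$. Since $F$ is continuous, $g^t\in\partial F(x^t)$ and $g^t\to0$, we have $0\in\partial F(\bar x)$. This proves (iii).

If $\bar x$ has no tie, then $F=F_{S_{t_0}}$ near $\bar x$. In that case $\bar x$ is a local minimizer, and a strict one if $A$ is injective. Now observe that, once the sets $S_t$ are given, the iteration \eqref{eq:step} does not depend on $\lambda$. There are only countably many eventually constant sequences of subsets of $\cI$. Hence, as $\lambda$ varies, the limit stays in a fixed countable set $Z$. A tie at the limit requires $\lambda=\mu|K_ez|^2$ for some $z\in Z$ and $e\in\cI$. If $A$ is injective, each $F_S$ has the unique minimizer $x_S=Q_S^{-1}A^*b$, and we may take $Z=\{x_S:S\subseteq\cI\}$. This proves (iv).
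\end{proof}

Theorem \ref{thm:lower} below shows that $t_0$ cannot be bounded in terms of $B$, $\kappa$ and the grid alone. The data responsible for this are unstable under noise, as the next result shows. It is a smoothed bound in the sense of Spielman and Teng \cite{ST}.

\begin{theorem}\label{thm:noise}
Let $A$ be injective, and let $b$ be Gaussian with mean $b_0\in\mathbb R^{m_0}$ and covariance $s^2I$, where $s>0$. Put $R=\|b_0\|/s+\sqrt{m_0}$, and let $\nu\in(0,1)$. With probability at least $1-\nu$, the following holds for all $x^0$, $M$ and $\{\beta_t\}$ simultaneously. The limit of Algorithm \ref{alg:main} is a strict local minimizer, and \eqref{eq:rate} holds with
\[
t_0\le8\kappa B\Big(3mn+\log\frac{8\kappa R}\nu\Big).
\]
\end{theorem}

\begin{proof}
Let $\omega=\nu\exp(-3mn)/(4R)\le1/2$, and let $x_S=Q_S^{-1}A^*b$. Suppose first that
\begin{equation}\label{eq:margin}
\big||K_ex_S|-r\big|\ge\omega r\qquad\text{for all }S\subseteq\cI,\ e\in\cI .
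\end{equation}
Then the limit has no tie, so it is a strict local minimizer. Consider a run with edge set $S$ that starts at $a$ and contains $t=a+\lceil4\kappa\log(2\kappa/\omega)\rceil$. By \eqref{eq:decay},
\begin{equation}\label{eq:trap}
S_t=S\qquad\text{and}\qquad E_t(S)-F_S^*\le\frac{\theta\omega^2}{2\kappa}.
\end{equation}
Whenever \eqref{eq:trap} holds, \eqref{eq:descent} shows that step $t$ is short and that the inequality persists at $t+1$. For $x\in\{x^t,x^{t+1}\}$ we then have
\[
\mu|K_e(x-x_S)|^2\le\Lambda\|x-x_S\|^2\le2\kappa\big(F_S(x)-F_S^*\big)\le\theta\omega^2<\mu r^2\omega^2 .
\]
By \eqref{eq:margin}, $S_t=S(x_S)=S_{t+1}$. Thus \eqref{eq:trap} holds at $t+1$, and by induction the run is infinite. Consequently each finite run has at most $\lceil4\kappa\log(2\kappa/\omega)\rceil$ steps. Each is followed by a long step, so
\[
t_0\le B\big(2+4\kappa\log(2\kappa/\omega)\big)\le8\kappa B\log(2\kappa/\omega),
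\]
which is the asserted bound.

It remains to estimate the probability of \eqref{eq:margin}. Fix $S$ and $e$. Let $\phi(b)=|K_eQ_S^{-1}A^*b|$ and $c=(1+\omega)/(1-\omega)\le1+4\omega$. Since $\phi(cb)=c\phi(b)$,
\[
\mathbb P\big(|\phi(b)-r|<\omega r\big)\le\mathbb P\big(\phi(b)\le(1+\omega)r\big)-\mathbb P\big(\phi(cb)\le(1+\omega)r\big).
\]
The right side is at most the total variation distance between the laws of $cb$ and $b$. The relative entropy of the first law with respect to the second is
\[
\frac{(c-1)^2\|b_0\|^2}{2s^2}+\frac{m_0}2\big(c^2-1-2\log c\big)\le(c-1)^2R^2,
\]
where we used $c^2-1-2\log c\le2(c-1)^2$ for $c\ge1$. By Pinsker's inequality, the total variation distance is at most $4\omega R$. There are at most $2mn\,4^{mn}\le\exp(3mn)$ pairs $(S,e)$, so \eqref{eq:margin} fails with probability at most $\nu$.
\end{proof}

\begin{remark}\label{rem:select}
The regularizer is bounded, so $F$ is level-bounded exactly when $A$ is injective. In that case the asymptotic rate $\eta$ holds for every choice of $\xi^t\in\partial P_2(x^t)$. Such a choice replaces $F_{S_t}$ by a convex combination $\Phi_t$ of those $F_S$ that equal $F$ at $x^t$, and the proof of Lemma \ref{lem:step} applies to $\Phi_t$ unchanged. Thus $E_t$ decreases to a limit $\zeta$, the iterates are bounded, $d^t\to0$, and $F=\zeta$ at every cluster point. Along a subsequence converging to $\hat x$, the pieces active at $x^t$ are eventually active at $\hat x$, so $\min\Phi_t\le\Phi_t(\hat x)=\zeta$. By compactness, $\min\Phi_t\le\zeta$ for all large $t$. Then \eqref{eq:descent} and \eqref{eq:gap} give $E_{t+1}-\zeta\le\rho(E_t-\zeta)$, and \eqref{eq:length} gives $\|x^t-\bar x\|=O(\eta^t)$.
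\end{remark}

\begin{remark}\label{rem:colour}
Two colour models are considered in \cite{DS}. If the channels are truncated separately, Proposition \ref{prop:jump} applies to a channel whose edge set changes, and Theorem \ref{thm:main} holds as stated. If they are truncated jointly, it holds with a constant $\delta>0$ that may depend on the grid. Otherwise, compactness on a fixed grid would give a nonzero divergence-free field with $|z_p|\in\{0,1\}$. In the notation of Lemma \ref{lem:rigid}, now with $a_j,c_j\in\mathbb R^3$, we would have $|c_0|=1/\sqrt2$ and $a_j+c_j=c_{j-1}$ for all $j\ge1$. If $0<|c_{j-1}|<1$, then $(a_j,c_j)$ is a unit vector in which neither $a_j$ nor $c_j$ vanishes, so $0<|c_j|<1$. This contradicts the finiteness of the support.
\end{remark}

\subsection{Preconditioners and a safeguarded DCA$_e$}

The preconditioner enters the bounds only through $\Lambda$. For $A=I$, the step in \cite{DS} consists of $k\ge1$ symmetric Gauss--Seidel sweeps, started at $y^t$, for the system
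\[
Tx=L_0y^t-f'(y^t)+\xi^t,\qquad T=L_0I-\mu\Delta,\quad L_0\ge1 .
\]
The lower bound in the next proposition is due to \cite{BS}.

\begin{proposition}\label{prop:GS}
For any $k\ge1$ and any ordering of the pixels, this step has the form \eqref{eq:step} with $T\le M_p\le T+4\mu I$. In particular, $M\ge I$ and $\kappa=\Lambda\le L_0+12\mu$.
\end{proposition}

\begin{proof}
Write $T=H-C-C^*$, with $H$ diagonal and $C$ strictly lower triangular with entries in $\{0,\mu\}$. One sweep has the preconditioner $M_1=T+CH^{-1}C^*$. The $p$th column sum of $C$ is at most $H_{pp}$, and every row sum is at most $4\mu$. By the Cauchy--Schwarz inequality,
\[
\langle v,CH^{-1}C^*v\rangle=\sum_p\frac{(C^*v)_p^2}{H_{pp}}\le\sum_{p,q}C_{qp}v_q^2\le4\mu\|v\|^2 .
\]
The preconditioner of $k$ sweeps is determined by $I-M_p^{-1}T=(I-M_1^{-1}T)^k$. With $W=T^{1/2}M_1^{-1}T^{1/2}$ we have $0<W\le I$ and $T^{1/2}M_p^{-1}T^{1/2}=I-(I-W)^k$. The last matrix lies between $W$ and $I$, so $T\le M_p\le M_1$. The update $M_pw^t=-f'(y^t)+\xi^t+\mu\Delta y^t$ is the optimality condition of \eqref{eq:step} with $M=M_p+\mu\Delta$. Finally, $\|\Delta\|\le8$ and $\sigma=1$.
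\end{proof}

We return to general $A$ and $M$, and remove the exceptional data by a small modification. The use of nearly active pieces is due to Pang, Razaviyayn and Alvarado \cite{PRA}. Their deterministic method solves a subproblem for each such piece, and there may be exponentially many. In our setting one arbitrarily chosen neighbouring piece is enough.

\begin{algo}[safeguarded preDCA$_e$]\label{alg:safe}
Put $\gamma=\mu/(16\Lambda)$ and $\theta_1=\lambda\gamma^2/(256\kappa^3)$. Make the steps of Algorithm \ref{alg:main}, called ordinary steps. After an ordinary step $t$ with $D_t<\theta_1$, test whether some $e\in\cI$ satisfies $\big||K_ex^{t+1}|-r\big|\le\gamma r$.
\begin{itemize}
\item If so, make step $t+1$ with the symmetric difference $S_{t+1}=S_t\triangle\{e\}$ for one such $e$. Then return to ordinary steps.
\item If not, set $t_1=t$. From then on make only ordinary steps, without further tests.
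\end{itemize}
\end{algo}

By \eqref{eq:opt}, $Nw^t=-g^t-Qd^{t+1}$. So $D_t$ can be evaluated without forming $M$.

\begin{theorem}\label{thm:safe}
For all $A,b,\lambda,\mu$ and $x^0$, Algorithm \ref{alg:safe} converges to a local minimizer $\bar x$ of $F$. The estimate \eqref{eq:rate} holds with $t_1$ in place of $t_0$, and
\[
t_1\le\frac{F(x^0)-F_*}{\theta_1}.
\]
\end{theorem}

\begin{proof}
Suppose that the test after step $t$ finds an index $e$. Write $S=S_t$, $\tilde S=S\triangle\{e\}$ and $x=x^{t+1}$. Then
\[
|F_{\tilde S}(x)-F_S(x)|=\frac\mu2\big||K_ex|^2-r^2\big|\le\frac32\lambda\gamma .
\]
The nonzero components of $K_ex$ occur as distinct entries of $K_e^*K_ex$. Hence, by \eqref{eq:grad},
\[
\|F_{\tilde S}'(x)\|\ge\mu|K_ex|-\|F_S'(x)\|\ge(1-\gamma)\mu r-\sqrt{2\Lambda\theta_1}\ge\frac{\mu r}2 .
\]
Applying \eqref{eq:grad} to step $t+1$ gives $D_{t+1}\ge\lambda\mu/(8\Lambda)=2\lambda\gamma$. By \eqref{eq:descent},
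\[
E_{t+2}\le E_{t+1}(\tilde S)-2\lambda\gamma\le E_{t+1}(S)-\frac{\lambda\gamma}2\le E_t-2\theta_1 .
\]
Before $t_1$, each ordinary step that is not followed by a test lowers $E_t$ by at least $\theta_1$. Thus the energy falls by at least $\theta_1$ per step on average. This proves that $t_1$ exists and satisfies the stated bound.

Put $a=t_1$, so that $\big||K_ex^{a+1}|-r\big|>\gamma r$ for every $e$. If $S_t=S_a$ for $a\le t\le j$, then \eqref{eq:length} and \eqref{eq:decay} give
\[
\sum_{t=a}^j\|\nabla d^{t+1}\|\le4\kappa\sqrt{4\kappa\theta_1/\mu}=\frac{\gamma r}2 .
\]
Hence $x^a,\dots,x^{j+1}$ all have the edge set of $x^{a+1}$, and $S_{j+1}=S_a$. By induction $S_t=S_a$ for all $t\ge a$. Lemma \ref{lem:run} now gives the error bound and shows that $\bar x$ minimizes $F_{S_a}$. The last display also shows that $\bar x$ has no tie, so it is a local minimizer of $F$.
\end{proof}

\section{Application to imaging}\label{sec:imaging}

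\subsection{Image denoising}

Let $A=I$, as in denoising and segmentation. Then $\kappa=\Lambda$ and $\|\cdot\|\le\|\cdot\|_{M_p}$. The usual starting point $x^0=b$ satisfies $F(x^0)\le\lambda mn$. Substituting into Theorems \ref{thm:main}--\ref{thm:safe} gives the following.

\begin{corollary}\label{cor:denoise}
Let $A=I$, $F(x^0)\le C_0\lambda mn$ and $\Lambda\le\Lambda_0$; by Proposition \ref{prop:GS}, one may take $\Lambda_0=L_0+12\mu$ for Gauss--Seidel sweeps. Put $\ell_\varepsilon=1+\log_+(\mu r/\varepsilon)$. There is a constant $C$, depending only on $\mu$, $C_0$ and $\Lambda_0$, such that the following hold for both models and all $\varepsilon>0$.
\begin{itemize}
\item[(i)] In Algorithm \ref{alg:main}, the edge set changes at most $Cmn$ times, and at most $Cmn\,\ell_\varepsilon$ iterates fail to be $\varepsilon$-stationary.
\item[(ii)] In the setting of Theorem \ref{thm:noise}, with probability at least $1-\nu$, the iterates of Algorithm \ref{alg:main} are within $\varepsilon$ of a strict local minimizer for all $t\ge C\big((mn)^2+mn\log(R/\nu)+\ell_\varepsilon\big)$.
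\item[(iii)] For every $b$, the iterates of Algorithm \ref{alg:safe} are within $\varepsilon$ of a local minimizer for all $t\ge C(mn+\ell_\varepsilon)$.
\end{itemize}
\end{corollary}

The product $mn\,\ell_\varepsilon$ in (i) cannot be improved. We show this with the Richardson preconditioner, which is one of the feasible preconditioners listed in \cite{DS}.

\begin{theorem}\label{thm:lower}
Let $A=I$, $m,n\ge2$, $\beta_t\equiv0$ and $M_p=\Lambda I$ with $\Lambda\ge1+8\mu$. For either model and every $\varepsilon\in(0,\mu r)$, there are $b$ and $x^0$ with
\[
F(x^0)\le\Big(1+\frac{2(1+2\mu)^2}\mu\Big)\lambda mn
\]
such that $F$ is smooth near every iterate of Algorithm \ref{alg:main}, and
\[
\|F'(x^t)\|>\varepsilon\qquad\text{for all }t<\Big\lfloor\frac m2\Big\rfloor\Big\lfloor\frac n2\Big\rfloor(\Lambda-1)\log\frac{\mu r}\varepsilon .
\]
\end{theorem}

\begin{proof}
We build independent cells that cross the threshold one after another. List the pixels $(2i-1,2j-1)$ with $2i\le m$ and $2j\le n$ as $p_1,\dots,p_J$, where $J=\lfloor m/2\rfloor\lfloor n/2\rfloor$. Let $\mathbf 1_p$ be the indicator of the pixel $p$, and define
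\[
\begin{array}{llll}
\text{for \eqref{itq}:}&e_k=p_k,&\varphi_k=(\mathbf 1_{p_k+(1,0)}-\mathbf 1_{p_k+(0,1)})/\sqrt2,&\alpha=1,\\[3pt]
\text{for \eqref{atq}:}&e_k=(p_k,1),&\varphi_k=(\mathbf 1_{p_k+(1,0)}-\mathbf 1_{p_k})/2,&\alpha=2 .
\end{array}
\]
In both cases $|K_{e_k}\varphi_k|=1$, $K_{e_k}^*K_{e_k}\varphi_k=\alpha\varphi_k$ and $\|\varphi_k\|^2=1/\alpha$.

The stencils of the $K_{e_k}$ are disjoint. Partition $\Omega$ into these stencils and the remaining single pixels. Let $U=3(1+2\mu)r$. Choose $v\in X$ constant on each block of the partition, with values on different blocks more than $r+2U$ apart. Every nonzero $K_e$ other than the $K_{e_k}$ contains a difference between two blocks. So at a point $x=v+\sum_ku_k\varphi_k$ with $0\le u_k\le U$, all these indices satisfy $|K_ex|>r$, while $|K_{e_k}x|=u_k$.

Put $q=1-(1+\alpha\mu)/\Lambda\in(0,1)$, $\ell=\lceil(\Lambda-1)\log(\mu r/\varepsilon)\rceil$ and $\tau_k=(k-1)\ell$. Choose $\zeta_k\le2$ with $q^{\tau_k}<\zeta_k<q^{\tau_k-1}$, and set
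\[
h_k=(1+\alpha\mu)(1+\zeta_k)r\le U,\qquad b=v+\sum_kh_k\varphi_k,\qquad x^0=v+\sum_k\zeta_kr\,\varphi_k .
\]
Then $F(x^0)\le\lambda mn+JU^2/2$, which gives the stated energy bound.

By \eqref{eq:opt}, the iteration is $x^{t+1}=x^t-g^t/\Lambda$. As long as the coefficients stay in $[0,U]$, it preserves the form $x^t=v+\sum_ku_k^t\varphi_k$. The coefficient of $\varphi_k$ in $g^t$ is $(1+\alpha\mu)u_k^t-h_k$ if $u_k^t<r$, and $u_k^t-h_k$ if $u_k^t>r$. By induction,
\begin{align*}
u_k^t&=(1+\zeta_k-q^t)r&&(0\le t\le\tau_k),\\
h_k-u_k^t&=(1-1/\Lambda)^{t-\tau_k}(h_k-u_k^{\tau_k})&&(t\ge\tau_k).
\end{align*}
Indeed, these values lie in $(0,r)$ for $t<\tau_k$ and in $(r,h_k)$ for $t\ge\tau_k$. In particular no iterate has a tie. Moreover $h_k-u_k^{\tau_k}\ge\alpha\mu r$, and the $\varphi_k$ are orthogonal. For $\tau_k\le t<\tau_k+\ell$ we therefore have
\[
\|g^t\|\ge\mu r\Big(1-\frac1\Lambda\Big)^{t-\tau_k}\ge\mu r\exp\Big(-\frac{t-\tau_k}{\Lambda-1}\Big)>\varepsilon .
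\]
These intervals cover all $t<J\ell$.
\end{proof}

\begin{remark}
In this example the edge set changes $J-1$ times, so the first bound in Corollary \ref{cor:denoise}(i) also has the right order. We have $t_0\ge(J-1)\ell$, which for $J\ge2$ is unbounded as $\varepsilon\to0$ on a fixed grid. The error eventually contracts by exactly $1-1/\kappa$ per step. Thus the quantity $1/(4\kappa)$ in \eqref{eq:rate} is optimal up to the factor $4$.
\end{remark}

\subsection{Image deblurring}

For a convolution operator $A$, the preconditioner of \cite{DS} is $M_p=L_0I+A^*A-\mu\Delta_{\rm per}$, where $L_0>0$ and $\Delta_{\rm per}$ is the periodic Laplacian. Since $-\Delta\le-\Delta_{\rm per}\le8I$, we have $M\ge L_0I+A^*A$ and $\Lambda\le L_0+\|A\|^2+8\mu$. By Theorem \ref{thm:main}(i), the edge set changes at most
\[
\frac{16\,(L_0+\|A\|^2+8\mu)}{\delta^2\lambda\mu}\,F(x^0)
\]
times. This number does not involve the conditioning of $A$. Theorems \ref{thm:main} and \ref{thm:safe} also apply when the Fourier transform of the kernel has zeros, in which case $F$ is not level-bounded. The rates do involve $\kappa$, which for an ill-conditioned blur may be large and may grow with the grid.

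\section{Discussion and Conclusions}\label{sec:conclusion}

The local linear convergence of the preconditioned DCA for truncated quadratic regularization extends to a global estimate. Although $F$ has exponentially many quadratic pieces, each change of piece uses a fixed amount of energy, and the iteration contracts between changes. For denoising this gives the worst-case order $mn\log(1/\varepsilon)$.

Several questions remain. The isotropic constant $\delta_0$ is absolute, but we obtained it by compactness and have not computed it. For jointly truncated colour images we do not know whether it can be chosen independently of the grid. The lower bound is proved for one feasible preconditioner and a specially chosen starting point, so it does not exclude a better bound for Gauss--Seidel sweeps started at $b$. Finally, the term $(mn)^2$ in Corollary \ref{cor:denoise}(ii) comes from a union bound over all edge sets, and we do not know whether it is necessary.

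\end{document}
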